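# A Memory Hierarchy for Branch-and-Cut-and-Price on the Vehicle Routing Problem with Time Windows

Claude

*Autonomous unpublished manuscript*

Subset row inequalities strengthen the set partition formulation of the Vehicle Routing Problem with Time Windows, but they enlarge the state space of the pricing problem. We prove that this enlargement cannot in general be traded for a polynomial amount of branching and robust cutting. We model a Branch-and-Cut-and-Price algorithm as a tree of integer disjunctions and split cuts. Its *memory* is the number of states of a deterministic automaton that computes, along a route, the coefficients of the constraints in use. For every $r$ from 1 to order $N^{1/4}$ we construct instances with $N$ customers, symmetric metric costs and polynomially bounded data on which at most $N$ three-row subset row inequalities close the whole root gap with memory $N^{O(r)}$. With memory $N^{\delta r}$, for an absolute constant $\delta>0$, any improvement of the root bound requires a tree of size $2^{\Omega(N^{1/4})}$. The lower bound covers robust algorithms on every deterministic state space of that size. It allows cuts to be dropped or given limited memory, and it accounts for dominance in forward label setting.

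## 1. Introduction

In the Vehicle Routing Problem with Time Windows (VRPTW), identical vehicles of limited capacity leave a depot, serve customers and return. Every customer is to be served once, inside a prescribed time interval, and the total travel cost is minimized.

The leading exact methods are Branch-and-Cut-and-Price (BCP) algorithms. They solve a set partition master problem whose columns are routes, and they generate routes by label setting. A cut or branching constraint is *robust* if it is linear in the arc flows, so that its dual variable only changes arc costs in the pricing problem. The algorithms of Kohl et al. (1999) and Fukasawa et al. (2006) are of this kind. Pessoa et al. (2009) obtained further robust cuts by indexing the arcs by load.

Jepsen et al. (2006) gave up robustness. Each of their *subset row inequalities* (SR-inequalities) adds a counter to the labels, and the inequalities on three rows allowed them to solve ten open benchmark instances. Pecin et al. (2017) reduced the burden on pricing by letting the counters forget. Desaulniers et al. (2011) explained how to express such cuts in an augmented original formulation. Yamín et al. (2026) translated them into arc-flow models, at the price of a larger state graph.

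This leaves open whether the larger state space is necessary. Bodur et al. (2017) showed that cuts in an extended formulation can give stronger bounds than cuts in the original one. Still, a better family of robust cuts, a better small state space, or a better branching rule might achieve what SR-inequalities achieve at polynomial cost.

We rule this out for algorithms built from integer disjunctions and split cuts over deterministic state spaces. For every fixed $a$, there are instances on which an explicit list of SR-inequalities gives a polynomial-time certificate of optimality at the root, while every such algorithm with memory $N^a$ needs $2^{\Omega(N^{1/4})}$ nodes and cuts to raise the root bound at all. The state space may be chosen freely for the instance, and it may vary over the tree as specified in Definition 2. The separation persists up to memory $2^{N^{1/4}}$. At that end it gives an unconditional lower bound on the running time of BCP with SR-inequalities and forward label setting. We are not aware of an earlier lower bound for BCP that ranges over all state spaces of a given size.

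The tools come from proof complexity. Pudlák (1997) converted cutting plane proofs into monotone real circuits. Gläser and Pfetsch (2023) did so for trees of general disjunctions, the proof system of Beame et al. (2018), after Fleming et al. (2021) had treated small coefficients. Garg et al. (2020) derived circuit lower bounds from resolution width, and Lovett et al. (2022) and de Rezende and Vinyals (2025) gave proofs based on sunflowers. The idea of applying such bounds to a counting principle with an easy algebraic proof is due to Göös et al. (2019). Our circuit lower bound is an instance of this known method. The new parts are the routing instances, the reduction of label dominance to memory, and a conversion from trees to circuits that tolerates a changing state space.

Section 2 defines the model and states the theorem. Section 3 constructs the instances, and Section 4 solves them with SR-inequalities. Section 5 proves the lower bound. Section 6 discusses the limits of the result.

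## 2. Decomposition and Memory

Let $C$ be a set of $N$ customers, let $0$ be the depot, and put $V=C\cup\{0\}$. As in Jepsen et al. (2006), going from $i$ to $j$ costs $c_{ij}$ and takes time $c_{ij}$ plus the service time of $i$. Service must begin inside the time window, waiting is allowed, and the load may not exceed $D$.

A *walk* is a trip from the depot through customers back to the depot that obeys these rules. A *route* is a walk that repeats no customer. With $P$ the set of routes and $c_p$ the cost of $p$, the master LP minimizes $\sum_p c_p\lambda_p$ subject to

$$\sum_{p\ni i}\lambda_p=1\qquad\forall i\in C, \tag{1}$$

$$\lambda_p\ge 0\qquad\forall p\in P. \tag{2}$$

For $f:P\to\mathbb R$ write $f(\lambda)=\sum_p f(p)\lambda_p$. The SR-inequality for $S\subseteq C$ and an integer $1\le k\le|S|$ is

$$\sum_{p\in P}\left\lfloor\frac{|p\cap S|}{k}\right\rfloor\lambda_p\le\left\lfloor\frac{|S|}{k}\right\rfloor. \tag{3}$$

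Logarithms are to base 2, and $[m]=\{1,\dots,m\}$.

**Definition 1.** Consider a deterministic finite automaton that reads the customers of a route in order, followed by the depot. A function $f:P\to\mathbb R$ is *additive* on the automaton if the transitions can be given weights whose sum along every route $p$ is $f(p)$. The *memory* of a family of functions is the least number of states of an automaton on which all of them are additive.

**Example 1.** All robust constraints together have memory at most $N+1$, with the current node as the state. Constraints on arcs indexed by vehicle, time and load are additive when the state records the first customer, the current node, the earliest service time and the load. Here a vehicle is identified by its first customer. A single SR-inequality has memory at most $k$, and $q$ of them with $k=2$ have memory at most $2^q$.

The automaton need not check that a route is feasible or elementary. In the lower bound, those checks are free.

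### 2.1. Proof trees

A *weakening* of a constraint $f(\lambda)\le f_0$ is a constraint $\tilde f(\lambda)\le f_0$ with $\tilde f(p)\le f(p)$ for all $p$. Limited-memory cuts are weakenings of (3).

**Definition 2.** Consider a binary tree in which each inner node carries a function $f:P\to\mathbb Z$ and an integer $f_0$. The edges to its children carry the constraints

$$f(\lambda)\le f_0\qquad\text{and}\qquad -f(\lambda)\le -f_0-1.$$

An inner node is a *cut node* if one of its two subtrees has at most two leaves, and a *branch node* otherwise. A *Ryan–Foster function* is the indicator that a route visits both of two given customers (Ryan and Foster 1981).

The tree is a *BCP proof with memory $W$* that the optimum exceeds $B$ if the following hold.

(a) The function at each inner node has memory at most $W$.

(b) On each path from the root to a leaf, the functions at branch nodes, apart from Ryan–Foster functions, together have memory at most $W$.

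(c) At each leaf, some subset of the constraints on its path has weakenings that together have memory at most $W$ and that, with (1) and (2), admit no solution of cost at most $B$.

Coefficients may be arbitrarily large, and different paths and leaves may use different automata.

A Chvátal–Gomory cut is represented by a cut node whose violating side is an infeasible leaf. This includes (3) and rounded capacity cuts. It also includes two-path cuts: if a solution of (1) and (2) enters $S$ at most once in total, then each of its routes that meets $S$ contains $S$. For a split cut with rational data, scaled to integers, the violating side needs one further disjunction and two leaves.

Some rule for deriving cuts is indispensable, since the optimal objective bound is itself a valid robust inequality.

### 2.2. Label setting

Dominance can leave far fewer labels than there are combinations of counters. Condition (c) takes this into account.

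Let the SR-inequalities at a node be indexed by $q$, with dual variables $\sigma_q\le0$. For a label $L$, let $\bar c(L)$ be its reduced cost and $\mathcal T_q(L)$ its number of visits to $S_q$ modulo $k_q$. Say that $L'$ dominates $L$ if they end at the same node, every feasible completion of $L$ is feasible for $L'$, and

$$\bar c(L')+\sum_{q:\ \mathcal T_q(L')>\mathcal T_q(L)}|\sigma_q|\ \le\ \bar c(L). \tag{4}$$

This relation is transitive. It contains the rule of Jepsen et al. (2006, Proposition 7).

**Proposition 1.** *Consider a node with robust constraints and SR-inequalities. Suppose that forward label setting with this dominance rule verifies a dual solution of value greater than $B$, or a dual ray proving infeasibility, and retains $W$ labels. Then (c) holds at the node with memory $W+1$.*

*Proof.* Take the retained labels and one final state as states. If a retained label $L$ extends to customer $j$, giving $L+j$, let the transition lead to a retained label $L'$ that equals or dominates $L+j$. The rest of a route remains feasible after this replacement, so every route has a run. A state determines the current node, so robust constraints are additive.

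For inequality $q$, give the transition weight 1 if the visit to $j$ completes a group of $k_q$ visits, and weight 0 otherwise. Subtract 1 if $\mathcal T_q(L')>\mathcal T_q(L+j)$. Raising a remainder creates at most one extra completed group later, and lowering it creates none. By backward induction along a route, the total weight is at most the coefficient in (3). We have therefore defined a weakening.

By (4), $\bar c(L')-\bar c(L)$ is at most the reduced cost of the transition under the weakened inequalities. Summing along a route shows that its reduced cost is at least that of some retained label extended to the depot, which is nonnegative. Hence the same dual solution is feasible for the weakened LP. For a ray, repeat the argument with zero travel costs. □

### 2.3. The hierarchy

**Theorem 1.** *There is a constant $\delta>0$ with the following property. For every sufficiently large even $n$ and every integer $1\le r\le n/2$, there are an integer $B$ and a VRPTW instance with $N=\Theta(n^4)$ customers, integer data bounded by $O(N^3)$, and symmetric costs satisfying the triangle inequality, such that:*

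1. *The master LP has value $B$, and the optimum is $B+n$.*
2. *An explicit list of at most $N$ SR-inequalities with $|S|=3$ and $k=2$ raises the LP value to $B+n$. They have weakenings of joint memory at most $N^{30r}$ that do the same, and this bound can be certified in time $N^{O(r)}$.*
3. *Every BCP proof with memory at most $N^{\delta r}$ that the optimum exceeds $B$ has at least $2^{\delta n}$ leaves.*

Thus a fixed power of the memory separates proofs with $N+1$ leaves from proofs with $2^{\Omega(N^{1/4})}$ leaves. The two ends of the range of $r$ give the following.

**Corollary 1.**

1. *For every fixed $a\ge1$ there are instances on which three-row SR-inequalities give a polynomial-time certificate of optimality at the root, while every BCP proof with memory $N^a$ that improves the root bound has $2^{\Omega(N^{1/4})}$ leaves.*
2. *Consider algorithms that use arbitrary SR-inequalities, robust branching, and robust split cuts derived from (1), (2) and robust constraints, and that close nodes as in Proposition 1. There are instances on which every such algorithm generates $2^{\Omega(N^{1/4})}$ nodes, cuts or labels before proving optimality, although three-row SR-inequalities close the root gap.*

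*Proof.* For the first part take $r=\lceil a/\delta\rceil$. For the second take $r=n/2$. A run that retains at most $W$ labels in each pricing call yields a proof with memory $\max(W,N)+1$, whose size is polynomial in the numbers of nodes and cuts. □

On our instances, the formulation indexed by vehicle, time and load in Example 1 has memory $O(N^6)$. It is therefore covered by the first part with $a=7$.

## 3. Instances

Let $H$ be a 24-regular bipartite multigraph with vertex set $U=U_1\cup U_2$, $|U|=n$, and second largest eigenvalue at most $2\sqrt{23}$. Such graphs exist by Marcus et al. (2018). By the standard spectral bound, at least $(24-2\sqrt{23})|S|(1-|S|/n)$ edges leave any $S\subseteq U$. In particular,

$$\text{at least }13|S|\text{ edges leave }S\text{ whenever }|S|\le n/12. \tag{5}$$

The instances hide a counting argument. If every vertex claims 13 of its edges, then at least $n$ of the $12n$ edges are claimed twice. We give each vertex many copies. A vehicle first selects one copy of each of its vertices and then makes claims for all the copies. Only claims of selected copies can cause a cost, and counting them requires remembering the selection.

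### 3.1. Programs

Put $m=\lceil n^{3/2}\rceil$. A *link* is a triple $\varepsilon=(e,a,b)$, where $e=uv$ is an edge with $u\in U_1$ and $v\in U_2$, and $a,b\in[m]$. It lies *over* $e$ and has *ends* $(u,a)$ and $(v,b)$. Let $\Lambda$ be the set of links. Each link has four *shared customers*

$$s^u_\varepsilon,\quad s^v_\varepsilon,\quad g_\varepsilon,\quad h_\varepsilon .$$

A *program* is an acyclic digraph with one source and one sink. Its nodes are *private customers*, which belong to no other program. An arc is either *plain* or passes *through* a shared customer. Each node $i$ has an integer *level* $\ell(i)$, which increases by 2 along an arc unless stated otherwise. The large integer $M$ is fixed in Section 3.2.

**Long programs.** Divide each of $U_1$ and $U_2$ into $\lceil n/(2r)\rceil$ groups of at most $r$ vertices. There are at most $2n/r$ groups. Each group $G$ has a program consisting of two parts in series, which meet at its *midpoint*.

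The first part has one section for each $u\in G$, in series. The section consists of $m$ internally disjoint branches between two nodes, one for each $a\in[m]$. Branch $a$ has 24 consecutive steps, one for each edge $e$ at $u$. The step for $e$ consists of $m$ parallel arcs, through the customers $s^u_\varepsilon$ for the links $\varepsilon$ over $e$ with end $(u,a)$.

The second part has one *block* for each $(u,a)\in G\times[m]$, in series. A block consists of 24 consecutive stages, one for each edge $e$ at $u$, followed by a plain arc. The ends of a stage are $2m$ levels apart and are joined in two ways.

- The *claim* has $m$ consecutive steps, one for each link $\varepsilon$ over $e$ with end $(u,a)$. The step is an arc through $g_\varepsilon$, together with a parallel arc through $h_\varepsilon$ if $u\in U_2$.
- The *pause* consists of two plain arcs. Its middle node lies one level above the start of the stage and has service time $(2m-2)M+1$.

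**Switches.** Each link $\varepsilon$ has a program whose source and sink are four levels apart and are joined in three ways.

- *Off* consists of two consecutive arcs, through $s^u_\varepsilon$ and $s^v_\varepsilon$.
- *On* is one arc through $h_\varepsilon$.
- *Fined* is one plain arc.

**Collectors.** Each customer $g_\varepsilon$ or $h_\varepsilon$ has a program with two nodes, joined by a plain arc and by an arc through that customer.

No program has two arcs through the same shared customer. Shift the levels so that the programs occupy disjoint intervals of $[2,\ell^*]$, where $\ell^*=O(nm^2)$.

### 3.2. Routes and costs

A *unit* is either a program or a *sweeper*, and there is one sweeper for each private customer. Number the units $1,\dots,K$. Unit $\kappa$ has two additional customers: an *opener* of demand $\kappa$ and a *closer* of demand $K+1-\kappa$. All other demands, and all service times not yet specified, are zero. Put

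$$D=K+1,\qquad M=D(n+\ell^*+12),\qquad T=(\ell^*+2)M,\qquad B=M(N+K).$$

The time windows are as follows.

| Node | Window |
|---|---|
| opener | $[M,M]$ |
| closer | $[T,T]$ |
| private customer $i$ | $[\ell(i)M,\ \ell(i)M+11]$ |
| shared customer or depot | $[0,T+M]$ |

The following unordered pairs are *short*:

- the depot with any opener or closer;
- the opener of a program with its source, and its closer with its sink;
- the two ends of a plain arc;
- a shared customer with either end of an arc through it;
- any two of the opener, the closer and the private customer of a sweeper.

Short pairs cost $M$, except that the pair of ends of a fined arc costs $M+1$. All other pairs cost $2M$. These costs are symmetric and satisfy the triangle inequality. We have $N=\Theta(nm^2)=\Theta(n^4)$, and all data are $O(N^3)$.

A *regular route* goes from the opener of a unit to the closer of the same unit. For a sweeper, it visits the private customer or nothing in between. For a program, it follows a path from source to sink, visits the shared customers on its arcs, and makes at most 11 pauses in each block.

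For a walk $p$ with $|p|$ customer visits and load $d(p)$, define its *excess* as

$$\hat c_p=c_p-M|p|-Md(p)/D.$$

The total demand is $KD$. Hence every $\lambda$ satisfying (1) has

$$\sum_pc_p\lambda_p=B+\sum_p\hat c_p\lambda_p. \tag{6}$$

This remains true when walks are admitted as columns and (1) counts repeated visits.

**Proposition 2.** *Regular routes are feasible. Their excess is 1 if they use a fined arc and 0 otherwise. Every other walk has excess at least $n+\ell^*+12$.*

*Proof.* Follow a path of a program, serving each customer as early as possible. At a private customer $i$, call the start of service minus $\ell(i)M$ the delay. The delay is zero at the source. A pause increases it by exactly one, a claim preserves it, and no other arc increases it. The plain arc that ends a block resets it to zero. So the path is feasible exactly when each block has at most 11 pauses. Sweeper routes meet their windows by the choice of $T$, and all regular routes have load $D$.

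A walk has $|p|+1$ edges. Its excess is $M(1-d(p)/D)$, plus $M$ for each edge that is not short, plus 1 for each fined edge. It therefore suffices to show that a walk with load $D$ and only short edges is regular.

The windows allow an opener only as the first customer and a closer only as the last. Load $D$ forces both to occur and to belong to the same unit. Since $M>11$, the levels of the private customers on a walk strictly increase.

If the unit is a sweeper, any visits between opener and closer must begin and end with its private customer. That customer cannot be repeated, so the walk is regular.

If the unit is a program, these visits begin with its source and end with its sink. All private customers visited then belong to this program, by their levels. No two shared customers form a short pair. Consecutive private customers are therefore the ends of a plain arc, or are separated by one shared customer and are the ends of the unique arc of the program through it. The levels force the forward direction. □

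### 3.3. Signed solutions

A *pattern* at $u$ is a set of 13 edges at $u$. There are $\Delta=\binom{24}{13}$ of them. Let $X=[m]^U$, and let $Y$ be the set of maps $y$ that assign a pattern at $u$ to every $(u,a)\in U\times[m]$.

Consider a link $\varepsilon=(e,a,b)$ with $e=uv$. It is *selected* by $x\in X$ if $x_u=a$ and $x_v=b$. It is *contested* in $y\in Y$ if $e\in y(u,a)\cap y(v,b)$. Define $z(x),z(y)\in\{0,1\}^\Lambda$ by

$$z_\varepsilon(x)=1\iff\varepsilon\text{ is selected},\qquad z_\varepsilon(y)=0\iff\varepsilon\text{ is contested}.$$

For each pair $(x,y)$ we define an integer vector $\lambda^{x,y}$, supported on regular routes.

1. Each long program puts weight 1 on one route. In the section of $u$, this route takes branch $x_u$ and the arcs of the selected links. In block $(u,a)$, it claims the edges of $y(u,a)$ and pauses at the others. It uses $h_\varepsilon$ in place of $g_\varepsilon$ exactly when $u\in U_2$ and $\varepsilon$ is contested.
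2. Each switch puts weight 1 on *on* if its link is selected, and on *off* otherwise.
3. Treat the collectors and then the sweepers. If the customer $i$ of such a unit is so far covered with total weight $\operatorname{cov}(i)$, put weight $1-\operatorname{cov}(i)$ on the unit's route that visits $i$, and weight $\operatorname{cov}(i)$ on its other route.

Let $p_\varepsilon$ be the collector route that visits $h_\varepsilon$.

**Proposition 3.** *The vector $\lambda^{x,y}$ satisfies (1) and has cost $B$. Its entries are nonnegative, except possibly*

$$\lambda^{x,y}_{p_\varepsilon}=z_\varepsilon(y)-z_\varepsilon(x). \tag{7}$$

*Each entry that does not belong to a long program is a function of $x$ plus a function of $y$.*

*Proof.* Every unit has total weight 1. Each $s$-customer is covered by its long program if its link is selected, and by the switch otherwise. Step 3 establishes (1) for the remaining customers. No fined arc is used, so (6) gives the cost.

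For $g_\varepsilon$, the coverage before step 3 is 0 or 1 and depends only on $y$. For a private customer, the coverage before its sweeper is treated is 0 or 1 and depends only on $x$ or only on $y$. Finally, $\operatorname{cov}(h_\varepsilon)=z_\varepsilon(x)+1-z_\varepsilon(y)$. □

## 4. Subset Row Inequalities

Let $o_\varepsilon$ be the opener of the switch of $\varepsilon$. For each link, take the two SR-inequalities with $k=2$ on

$$S_\varepsilon=\{s^u_\varepsilon,s^v_\varepsilon,g_\varepsilon\},\qquad S'_\varepsilon=\{s^v_\varepsilon,h_\varepsilon,o_\varepsilon\}, \tag{8}$$

where $u\in U_1$ and $v\in U_2$. These are $2|\Lambda|\le N$ inequalities, each with right-hand side 1.

**Example 2.** Average $\lambda^{x,y}$ over $X\times Y$. The entry (7) becomes $1-(13/24)^2-1/m^2>0$, so the average is a feasible LP solution of cost $B$. It violates the inequality on $S'_\varepsilon$. The switch contributes 1 to the left-hand side, and the long program containing $v$ contributes $(13/24)^2/m^2$.

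We *truncate* the inequalities (8) as follows. For a walk $p$, count only the visits in the longest initial segment of $p$ that is also an initial segment of a regular route. This gives weakenings.

**Proposition 4.** *With the truncated inequalities, the master LP has value at least $B+n$, even if all walks are admitted as columns.*

*Proof.* Let $F(p)$ be the sum of the truncated coefficients of $p$. Put $\pi_i=1/2$ for every $s$-customer, $\pi_i=1$ for every $o_\varepsilon$, and $\pi_i=|G|$ for the opener of the long program of $G$. Put $\pi_i=0$ otherwise. Let $\pi(p)$ be the sum over the visits of $p$. We show that

$$\hat c_p+F(p)\ge\pi(p). \tag{9}$$

A walk has at most $\ell^*+2$ visits and at most one opener. So $\pi(p)\le n+\ell^*+2$, and Proposition 2 gives (9) for walks that are not regular. Collectors and sweepers have $\pi(p)=0$. For a switch, the triple $(\hat c_p,F(p),\pi(p))$ equals $(0,2,2)$ when off, $(0,1,1)$ when on, and $(1,0,1)$ when fined.

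A regular route of the long program of $G$ has $\pi(p)=|G|+24|G|/2=13|G|$. Fix $u\in G$, and let $a$ be the branch taken in its section. For each edge $e$ at $u$, the route visits $s^u_\varepsilon$ for one link $\varepsilon$ over $e$ with end $(u,a)$. In block $(u,a)$ it claims at least 13 edges. For each claimed edge it also visits $g_\varepsilon$ or, if $u\in U_2$, possibly $h_\varepsilon$ instead. It thus visits two members of $S_\varepsilon$ or of $S'_\varepsilon$. These links are distinct for distinct pairs $(u,e)$, because $G$ lies in one side of $H$. Hence $F(p)\ge13|G|$.

Multiply (9) by $\lambda_p$ and sum. Since $\sum_i\pi_i=2|\Lambda|+n$ and $F(\lambda)\le2|\Lambda|$, the total excess is at least $n$. □

*Proof of Theorem 1, parts 1 and 2.* The LP value is $B$ by (6), Proposition 2 and Example 2.

An Eulerian orientation of $H$ gives each vertex 12 incoming edges. Add one outgoing edge to obtain a pattern at each vertex. Exactly $n$ edges then lie in two patterns. Let $y(u,a)$ be the pattern of $u$ for all $a$, and take any $x$. Exactly $n$ links are both selected and contested. In $\lambda^{x,y}$, change their switches from on to fined and repeat step 3. The result is a feasible integer solution of cost $B+n$. By Proposition 4 it is optimal, and the inequalities (8) close the gap whether or not they are truncated.

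The truncated coefficients are additive on the following automaton. While the input is an initial segment of a regular route, it stores the unit, the current customer, the delay, and the list of at most $24r$ $s$-customers visited. Otherwise it enters a dead state. This suffices because, on a regular route, the first of two visited members of a set in (8) is an $s$-customer or the opener. There are at most $N^{30r}$ states.

Adding the current node, time and load to the state gives an acyclic graph with $N^{O(r)}$ nodes whose depot-to-depot paths are the walks. The LP of Proposition 4 is an arc-flow LP on this graph and can be solved in time $N^{O(r)}$. □

## 5. Lower Bounds on Tree Size

A *monotone real circuit* has real inputs, and each gate applies a nondecreasing function $\mathbb R^2\to\mathbb R$ to two earlier values. Its size is its number of gates. We say that it *separates* if it outputs 1 on every $z(x)$ and 0 on every $z(y)$. We show that a small BCP proof with little memory gives a small separating circuit, and then that no such circuit exists.

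### 5.1. Memory at the midpoints

Say that $f$ *splits* on $Z\subseteq X$ if, on $Z\times Y$, the value $f(\lambda^{x,y})$ is a function of $x$ plus a function of $y$. Put $J=W^{2n/r}$.

**Proposition 5.** *If a family of functions has memory at most $W$, then $X$ has a partition into at most $J$ sets on each of which all the functions split. This remains true if the functions are changed outside the regular routes of long programs. For a Ryan–Foster function, four sets suffice.*

*Proof.* By Proposition 3, only the long programs matter. The route of such a program depends only on $x$ up to the midpoint and only on $y$ after it. Partition $X$ by the list of automaton states at the at most $2n/r$ midpoints. When this list is fixed, the weights collected before the midpoints depend only on $x$, and those collected afterwards depend only on $y$.

For a Ryan–Foster function, record which of its two customers are visited by long routes up to their midpoints. Each customer can be so visited by at most one long program, so this information suffices. □

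Define the *classes* of $f$ by declaring $x$ and $x'$ equivalent when $f(\lambda^{x,y})-f(\lambda^{x',y})$ does not depend on $y$. The function $f$ splits on each class, and every set on which it splits lies within one class.

### 5.2. From trees to circuits

The next statement is the binary search lemma of Gläser and Pfetsch (2023), in the form that we need.

**Proposition 6.** *Suppose that a monotone real circuit of size $S\ge1$ computes $F(\xi,\gamma)\in\{0,1\}$, where $\gamma$ is a single input. Let $v_1<\dots<v_Q$. Then the number of indices $j$ with $F(\xi,v_j)=1$ is computed by a monotone real circuit of size at most $4S\lceil\log(Q+1)\rceil$.*

*Proof.* For $1\le c\le Q$, the number is at least $c$ exactly when $F(\xi,v_{Q+1-c})=1$. We find its binary digits from the top. Suppose that the integer $a$ formed by the digits above position $j$ has been computed. The next digit is found by testing $c=(2a+1)2^j$.

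Fix an increasing bijection $\psi:\mathbb R\to(0,1)$. Run a copy of the circuit for this test in which every value $g$ is replaced by $a+\psi(g)$. Each converted input and each converted gate is nondecreasing in its arguments, because an increase of the integer $a$ outweighs every change in $\psi$. These functions are bounded on the arguments that occur, so they extend to nondecreasing functions on $\mathbb R^2$. A last gate maps $a+\psi(F)$ to $2a+F$. If $c>Q$, use any test value and output $2a$. At most $2S$ inputs are read, so one digit costs at most $3S+1$ gates. □

As in Gläser and Pfetsch (2023), we search in the smaller subtree of each node. In our setting $J$ may be much larger than the tree, so it is essential that $J$ enters the circuit size only with a constant exponent.

**Proposition 7.** *Let $\Gamma=5\lceil\log(m^n+1)\rceil$. A BCP proof with memory $W$ and $t$ leaves that the optimum exceeds $B$ yields a separating circuit of size $O(NJ^5t^{4+\log\Gamma})$.*

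*Proof.* For a tree edge $\eta$, let $\varphi_\eta(x,y)$ be the left-hand side minus the right-hand side of its constraint at $\lambda^{x,y}$. For each class $Z$ of its function, choose integer-valued functions with

$$\varphi_\eta(x,y)=\alpha_{\eta,Z}(x)-\beta_{\eta,Z}(y)\qquad(x\in Z,\ y\in Y).$$

There are at most $J$ classes, by (a) and Proposition 5. Sibling edges $\eta,\bar\eta$ satisfy $\varphi_\eta+\varphi_{\bar\eta}=1$, so we may take

$$\alpha_{\bar\eta,Z}=-\alpha_{\eta,Z},\qquad\beta_{\bar\eta,Z}=-\beta_{\eta,Z}-1. \tag{10}$$

Let $\Omega$ exceed the absolute values of all these functions.

At a tree node $\omega$ we use auxiliary inputs $\gamma_{\eta,Z}$, one for each edge $\eta$ on the path to $\omega$ and each of its classes. Say that $\gamma$ is *above* $x$ if $\gamma_{\eta,Z}\ge\alpha_{\eta,Z}(x)$ whenever $x\in Z$. Say that $\gamma$ is *below* $y$ if $\gamma_{\eta,Z}\le\beta_{\eta,Z}(y)$ for all $\eta$ and $Z$. For each nonempty $A\subseteq X$ we construct a circuit $F_{\omega,A}$ with output in $\{0,1\}$ such that

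$$\begin{aligned}F_{\omega,A}(z(x),\gamma)&=1&&\text{if }x\in A\text{ and }\gamma\text{ is above }x,\\ F_{\omega,A}(z(y),\gamma)&=0&&\text{if }y\in Y\text{ and }\gamma\text{ is below }y.\end{aligned} \tag{11}$$

At the root there are no auxiliary inputs, and $A=X$ gives a separating circuit.

*Leaves.* Take the weakenings in (c), and restore their original coefficients outside the regular routes of long programs. This strengthens them, so there is still no solution of cost at most $B$. Define $\tilde\varphi_\eta$ for these weakenings as $\varphi_\eta$ was defined. Long routes have nonnegative weight in $\lambda^{x,y}$, so $\tilde\varphi_\eta\le\varphi_\eta$.

By Farkas' lemma, some nonnegative combination of the violations of the weakenings, of the cost bound and of (2) equals 1 on the affine space (1). Evaluate it at $\lambda^{x,y}$ and use Proposition 3. We obtain $\mu,\nu\ge0$ such that, for all $x$ and $y$,

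$$\sum_\eta\mu_\eta\tilde\varphi_\eta(x,y)+\sum_\varepsilon\nu_\varepsilon\bigl(z_\varepsilon(x)-z_\varepsilon(y)\bigr)\ge1. \tag{12}$$

Proposition 5 partitions $X$ into at most $J$ sets on which all the weakenings split. Fix one of them, $Z'$, and write $\tilde\varphi_\eta=\tilde\alpha_\eta(x)-\tilde\beta_\eta(y)$ on $Z'\times Y$. For each class $Z$ of $\eta$ that meets $Z'$, put

$$\theta_{\eta,Z}=\max_{x\in Z\cap Z'}\bigl(\tilde\alpha_\eta(x)-\alpha_{\eta,Z}(x)\bigr).$$

Since $\tilde\varphi_\eta\le\varphi_\eta$, we have $\theta_{\eta,Z}\le\tilde\beta_\eta(y)-\beta_{\eta,Z}(y)$ for every $y$. Compute

$$\tilde\gamma_\eta=\max_{Z:\ Z\cap Z'\ne\emptyset}(\gamma_{\eta,Z}+\theta_{\eta,Z}).$$

If $\gamma$ is above some $x\in Z'$, then $\tilde\gamma_\eta\ge\tilde\alpha_\eta(x)$. If $\gamma$ is below $y$, then $\tilde\gamma_\eta\le\tilde\beta_\eta(y)$. The test

$$\sum_\eta\mu_\eta\tilde\gamma_\eta+\nu\cdot z\ \ge\ \min_{x\in Z'}\Bigl(\sum_\eta\mu_\eta\tilde\alpha_\eta(x)+\nu\cdot z(x)\Bigr)$$

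therefore succeeds on $z(x)$ in the first case and, by (12), fails on $z(y)$ in the second. The disjunction of these tests over all $Z'$ satisfies (11) for every $A$. Its size is $O(tJ^2N)$.

*Inner nodes.* Let $\eta$ lead to the child $\omega'$ with fewer leaves, breaking ties arbitrarily, and call $\eta$ *light*. Let $\bar\eta$ lead to the other child $\omega''$.

For each class $Z$ that meets $A$, let $v_1<\dots<v_Q$ be the values of $\alpha_{\eta,Z}$ on $A\cap Z$. Note that $Q\le m^n$. Consider $F_{\omega',A\cap Z}$ with $\gamma_{\eta,Z}=v_j$ and with the other inputs of $\eta$ set to $-\Omega$. If some $v_j$ gives output 1, let $v^*$ be the least such value and put $\gamma_{\bar\eta,Z}=-v^*$. Otherwise, and for classes that miss $A$, put $\gamma_{\bar\eta,Z}=-\Omega$.

This value is a nondecreasing function of the count in Proposition 6. It costs at most $\Gamma$ times the size of $F_{\omega',A\cap Z}$. Define $F_{\omega,A}$ by feeding all these values into a single copy of $F_{\omega'',A}$.

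If $\gamma$ is above $x\in A\cap Z$, then the value $\alpha_{\eta,Z}(x)$ gives output 1. Hence $\gamma_{\bar\eta,Z}\ge-\alpha_{\eta,Z}(x)=\alpha_{\bar\eta,Z}(x)$. If $\gamma$ is below $y$, then every $v_j\le\beta_{\eta,Z}(y)$ gives output 0. By integrality and (10), $\gamma_{\bar\eta,Z}\le\beta_{\bar\eta,Z}(y)$ for every $Z$. So (11) for $\omega''$ implies (11) for $\omega$.

*Size.* Unroll the recursion. The circuit of a leaf is charged a factor $\Gamma$ for each light edge on its path. It is also charged once for each nonempty intersection of classes along these light edges.

A path has at most $\log t$ light edges. At most two of them start at cut nodes, since the first such edge enters a subtree with at most two leaves. These contribute a factor of at most $J^2$ to the number of intersections. Ryan–Foster functions contribute at most $4^{\log t}=t^2$. All remaining light edges together contribute at most $J$, by (b) and Proposition 5. The total size is at most

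$$t\cdot\Gamma^{\log t}\cdot J^3t^2\cdot O(tJ^2N)=O(NJ^5t^{4+\log\Gamma}).\qquad\square$$

### 5.3. Circuit size

We first show that the counting argument cannot be seen on few vertices of $H$. The proof follows the width arguments of Ben-Sasson and Wigderson (2001) and Atserias and Dalmau (2008). Put

$$w=\left\lfloor\frac{n/12-1}{48\Delta}\right\rfloor=\Theta(n).$$

**Definition 3.** An assignment of patterns to the vertices of $I\subseteq U$ is *proper* if no edge lies in the patterns of both its ends. It is *safe* if it extends to a proper assignment on $I\cup S$ for every $S\subseteq U\setminus I$ with $|S|\le48w$.

**Proposition 8.** *The empty assignment is safe, and restrictions of safe assignments are safe. If $|I|<2w$, then a safe assignment on $I$ extends to a safe assignment on $I\cup\{u\}$ for every $u\notin I$.*

*Proof.* The statement about restrictions follows from the definition.

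Suppose that a proper assignment on $I$ has no proper extension to $I\cup S$, where $|S|\le n/12$ and $S$ is inclusion-minimal. Then $S$ is nonempty. Each $v\in S$ has at most 12 edges to vertices outside $I\cup S$. Otherwise we could extend to $S\setminus\{v\}$ and give $v$ thirteen of those edges. By (5), at least $|S|$ edges join $S$ to $I$, so

$$|S|\le24|I|. \tag{13}$$

This is impossible for $I=\emptyset$, so the empty assignment is safe.

Now take a safe assignment on $I$ with $|I|<2w$, and suppose that all $\Delta$ patterns at $u$ make it unsafe. The union of $\{u\}$ and the $\Delta$ witnessing sets has at most $1+48w\Delta\le n/12$ vertices, and the assignment has no proper extension to it. By (13), a minimal subset with this property has at most $48w$ vertices. This contradicts safety. □

We also use the spread lemma, which originates with Alweiss et al. (2021), in the form due to Rao (2020) and stated by Bell et al. (2021).

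**Spread lemma.** *There is a constant $c_0$ such that the following holds for $j\ge1$, $0<p,\zeta\le1/2$ and $R\ge c_0p^{-1}\log(j/\zeta)$. Suppose that a family has at least $R^j$ sets, all of size $j$, and that every nonempty set $A$ is contained in at most $R^{j-|A|}$ of them. Then a random set that includes each element independently with probability $p$ contains a member of the family with probability at least $1-\zeta$.*

The case $j=1$ is immediate. The next proof is the approximation method of Razborov (1985), in the sunflower form that underlies the lifting theorems cited in Section 1.

**Proposition 9.** *For large $n$, every separating circuit has at least $n^{w/3}$ gates.*

*Proof.* Let $x\in X$ and $y\in Y$ be uniformly random. A *term* is a partial map $\rho$ from $U$ to $[m]$, regarded as a set of pairs. There are $\Xi=(m+1)^n$ terms. Say that $x$ *satisfies* $\rho$ if it extends $\rho$. Say that $y$ *satisfies* $\rho$ if the assignment $u\mapsto y(u,\rho(u))$ on the domain of $\rho$ is safe. In both cases the empty term is satisfied, and so is every subset of a satisfied term.

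For a real function $\Phi$ on the terms up to some size, let $\Phi[x]$ and $\Phi[y]$ be its maxima over the satisfied terms. For each input or gate $g$ we construct $\Phi_g$ on the terms of size at most $w$ such that

$$\Phi_g[x]\ge g(z(x)),\qquad\Phi_g[y]\le g(z(y)), \tag{14}$$

unless $x$ or $y$ has been declared exceptional at $g$ or at an earlier gate.

For the input $z_\varepsilon$, let $\Phi(\rho)=1$ if $\rho$ contains both ends of $\varepsilon$, and $\Phi(\rho)=0$ otherwise. Safe assignments are proper, so (14) holds without exceptions.

For a gate $g=\phi(g',g'')$, define on terms of size at most $2w$

$$\Psi(\tau)=\phi\Bigl(\max_{\rho\subseteq\tau,\ |\rho|\le w}\Phi_{g'}(\rho),\ \max_{\rho\subseteq\tau,\ |\rho|\le w}\Phi_{g''}(\rho)\Bigr).$$

Then $\Psi$ satisfies (14). For $x$, take the union of two maximizing terms. For $y$, use that subsets of satisfied terms are satisfied. We now reduce the term size to $w$.

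*Raising values.* Put $\zeta=\Xi^{-3}$. As long as there are a term $\rho$ and a value $\theta>\Psi(\rho)$ in the range of $\Psi$ with

$$\Pr\bigl[y\text{ satisfies }\rho\text{ and }\Psi[y]<\theta\bigr]\le\zeta, \tag{15}$$

raise $\Psi(\rho)$ to $\theta$, and declare the $y$ in this event exceptional. No new values arise, so there are at most $\Xi^2$ steps. The new exceptional $y$ have probability at most $1/\Xi$.

*Counting terms.* After the last step, call $\tau$ *essential* if $\Psi(\tau)>\Psi(\rho)$ for every proper subset $\rho$ of $\tau$. Put $R=c_0\Delta\log(n/\zeta)=O(n\log n)$. We claim that each nonempty $I$ with $|I|\le2w$ is the domain of fewer than $R^{|I|}$ essential terms.

Suppose not. Among the terms whose domain is a proper subset of $I$, choose a maximal $\rho$ that is contained in at least $R^{|I|-|\rho|}$ essential terms $\tau$ with domain $I$. By maximality, the sets $\tau\setminus\rho$ satisfy the hypothesis of the spread lemma. Let $\theta$ be the least value of $\Psi$ on these terms $\tau$. They are essential, so $\theta>\Psi(\rho)$.

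Condition on any values of $y$ on the pairs of $\rho$ for which $y$ satisfies $\rho$. By Proposition 8, we can fix a safe extension of this assignment to $I$. For $u\in I$ outside the domain of $\rho$, each $y(u,a)$ equals the pattern of the extension at $u$ independently with probability $1/\Delta$. By the spread lemma, with probability at least $1-\zeta$ this happens on all pairs of some $\tau\setminus\rho$. In that case $y$ satisfies $\tau$ and $\Psi[y]\ge\theta$. Thus (15) holds and another step was possible, a contradiction.

*Discarding large terms.* Let $\Phi_g$ be the restriction of $\Psi$ to terms of size at most $w$. Declare $x$ exceptional if it satisfies an essential term of size greater than $w$. An inclusion-minimal term attaining $\Psi[x]$ is essential, so $\Phi_g[x]=\Psi[x]$ for all other $x$. Restriction cannot increase $\Psi[y]$. This establishes (14).

Since $R/m=O(\log n/\sqrt n)$ and $w=\Theta(n)$, the new exceptional $x$ have probability at most

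$$2^n(R/m)^w\le n^{-w/3}$$

for large $n$.

*The output gate.* Suppose that there are fewer than $n^{w/3}$ gates. Then some $x$ is never exceptional, so the output has a term $\rho$ with $|\rho|\le w$ and $\Phi(\rho)\ge1$. By (14), every $y$ that satisfies $\rho$ is exceptional. Proposition 8 gives a safe assignment on the domain of $\rho$, so these $y$ have probability at least $\Delta^{-w}$. But all exceptional $y$ together have probability at most $n^{w/3}/\Xi<\Delta^{-w}$, a contradiction. □

### 5.4. Completing the proof

*Proof of Theorem 1, part 3.* Choose $\delta>0$ such that $w\ge300\,\delta n$ for all large $n$. Let a proof have $t$ leaves and memory $W\le N^{\delta r}$. For large $n$ we have $N\le n^5$, and hence

$$J^5=W^{10n/r}\le n^{50\delta n}\le n^{w/6}.$$

Propositions 7 and 9 now give

$$t^{4+\log\Gamma}\ge\frac{n^{w/6}}{O(N)}\ge n^{w/7}.$$

Since $\Gamma=O(n\log n)$, we have $4+\log\Gamma\le2\log n$ for large $n$. Therefore $\log t\ge w/14\ge\delta n$. None of these estimates depends on $r$. □

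## 6. Concluding Remarks

Jepsen et al. (2006) found experimentally that a harder pricing problem can be a price worth paying. Theorem 1 shows that, in the model of Definition 2, it can be a price that has to be paid. The three-row inequalities that they separated already outperform every use of a sufficiently smaller state space, whatever disjunctions and split cuts accompany it.

The result is a worst-case, asymptotic statement. The constant $\delta$ is very small. The instances are metric but are not given in the plane, and their gap is small relative to the total cost. The upper bound exhibits suitable cuts and does not show that a given separation heuristic finds them. The lower bound concerns deterministic automata that read routes forwards, and we have not analyzed bi-directional label setting.

Two questions follow. The first is whether the hierarchy holds for Euclidean instances in the plane. The second is how fine it is, and in particular whether passing from memory $W$ to memory $W^{1+\epsilon}$ can already shrink the tree from $2^{N^{\Omega(1)}}$ to polynomial size.

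## References

Alweiss, R., S. Lovett, K. Wu, J. Zhang. 2021. Improved bounds for the sunflower lemma. *Annals of Mathematics* **194** 795–815.

Atserias, A., V. Dalmau. 2008. A combinatorial characterization of resolution width. *Journal of Computer and System Sciences* **74** 323–334.

Beame, P., N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi, R. Robere. 2018. Stabbing planes. *Proceedings of ITCS*. arXiv:1710.03219.

Bell, T., S. Chueluecha, L. Warnke. 2021. Note on sunflowers. *Discrete Mathematics* **344** 112367.

Ben-Sasson, E., A. Wigderson. 2001. Short proofs are narrow: resolution made simple. *Journal of the ACM* **48** 149–169.

Bodur, M., S. Dash, O. Günlük. 2017. Cutting planes from extended LP formulations. *Mathematical Programming* **161** 159–192.

de Rezende, S. F., M. Vinyals. 2025. Lifting with colourful sunflowers. *Proceedings of CCC*.

Desaulniers, G., J. Desrosiers, S. Spoorendonk. 2011. Cutting planes for branch-and-price algorithms. *Networks* **58** 301–310.

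Fleming, N., M. Göös, R. Impagliazzo, T. Pitassi, R. Robere, L.-Y. Tan, A. Wigderson. 2021. On the power and limitations of branch and cut. *Proceedings of CCC*. arXiv:2102.05019.

Fukasawa, R., H. Longo, J. Lysgaard, M. Poggi de Aragão, M. Reis, E. Uchoa, R. F. Werneck. 2006. Robust branch-and-cut-and-price for the capacitated vehicle routing problem. *Mathematical Programming* **106** 491–511.

Garg, A., M. Göös, P. Kamath, D. Sokolov. 2020. Monotone circuit lower bounds from resolution. *Theory of Computing* **16**(13) 1–30.

Gläser, M., M. E. Pfetsch. 2023. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320.

Göös, M., P. Kamath, R. Robere, D. Sokolov. 2019. Adventures in monotone complexity and TFNP. *Proceedings of ITCS*.

Jepsen, M., B. Petersen, S. Spoorendonk, D. Pisinger. 2006. A non-robust branch-and-cut-and-price algorithm for the vehicle routing problem with time windows. Tech. Rep. 06/03, DIKU, University of Copenhagen.

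Kohl, N., J. Desrosiers, O. B. G. Madsen, M. M. Solomon, F. Soumis. 1999. 2-path cuts for the vehicle routing problem with time windows. *Transportation Science* **33** 101–116.

Lovett, S., R. Meka, I. Mertz, T. Pitassi, J. Zhang. 2022. Lifting with sunflowers. *Proceedings of ITCS*.

Marcus, A. W., D. A. Spielman, N. Srivastava. 2018. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *SIAM Journal on Computing* **47** 2488–2509.

Pecin, D., A. Pessoa, M. Poggi, E. Uchoa. 2017. Improved branch-cut-and-price for capacitated vehicle routing. *Mathematical Programming Computation* **9** 61–100.

Pessoa, A., E. Uchoa, M. Poggi de Aragão. 2009. A robust branch-cut-and-price algorithm for the heterogeneous fleet vehicle routing problem. *Networks* **54** 167–177.

Pudlák, P. 1997. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic* **62** 981–998.

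Rao, A. 2020. Coding for sunflowers. *Discrete Analysis* 2020:2.

Razborov, A. A. 1985. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR* **281** 798–801.

Ryan, D. M., B. A. Foster. 1981. An integer programming approach to scheduling. A. Wren, ed., *Computer Scheduling of Public Transport*. North-Holland, 269–280.

Yamín, D., W.-J. van Hoeve, T. K. Ralphs. 2026. Dantzig-Wolfe and arc-flow reformulations: A systematic comparison. arXiv:2602.22589.
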